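# Learning Wiener Systems with Arbitrary Readouts from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identifying a linear dynamical system whose state is seen only through an unknown nonlinear channel, using one trajectory driven by white Gaussian inputs in dimension $d$. Without memory this is the Gaussian multi-index model, for which the best efficient algorithms need $d^{k/2}$ samples, where the generative exponent $k$ of the channel can be arbitrarily large. We prove that memory removes this barrier. For almost every stable transition matrix and for *every* channel, a spectral method applied to pairs of outputs recovers the impulse response, up to a change of output coordinates, at the rate $\sqrt{d/T}$ from $T$ steps. For channels that read one linear function of the state, it suffices that the transition matrix be invertible. Conversely, every controllable system with a singular transition matrix admits channels that are hard for low-degree polynomials, with arbitrarily large exponent. We also quantify how much memory is needed. For a scalar system with pole $\rho$ and an explicit channel of even exponent $k$, our method uses $O(d/\rho^{2k-2})$ steps, and this nearly matches a low-degree lower bound whenever it is below $d^{k/2}$.

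## 1 Introduction

A linear recurrence followed by a static nonlinearity is one of the basic models of sequential data. In control it is called a *Wiener system*. In machine learning it is a layer of a state-space model (Gu et al., 2022; Orvieto et al., 2023), and it also describes latent linear dynamics observed through an unknown sensor. We call the nonlinearity, which may be random, the *readout*.

Guarantees for identifying the recurrence typically restrict the readout. Correlation methods need it to have a nonzero linear component (Bussgang, 1952; Brillinger, 1977), with extensions to certain even nonlinearities (Westwick and Verhaegen, 1996). Other methods need it to be monotone (Pelckmans, 2011), or need the state to be exactly decodable by a function from a known class (Mhammedi et al., 2020). Bai and Reyland (2009) ask how little prior information about the readout is enough.

The theory of models without memory suggests that some restriction is necessary. If a label depends on a Gaussian vector in $\mathbb R^d$ through a few linear projections, then low-degree algorithms need about $d^{k/2}$ independent samples to find the projections, and $d^{\max(1,k/2)}$ samples suffice. Here $k$ is the *generative exponent* (Damian et al., 2024), or its multi-index version, the generative leap (Damian et al., 2025). It can be arbitrarily large even for smooth binary channels. The best general approach to Wiener systems that we know of treats each output and its recent inputs as one sample from such a model, and therefore inherits this exponent. This leaves a basic question:

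> *Can a Wiener system with an arbitrary unknown readout be identified efficiently from a number of samples linear in the input dimension?*

We show that it can, for all transition matrices outside an explicit set of measure zero that does not depend on the readout (Theorem 1). For approximate prediction, one sample size works for all bounded Lipschitz readouts (Theorem 2). Low-degree lower bounds show that singular transition matrices must be excluded, and that our dependence on the strength of the memory is nearly optimal (Theorem 3).

**Challenges and techniques.** A single output may be uncorrelated with every polynomial of degree below $k$ in the inputs. Two outputs, however, are generated from correlated states. A small change in this correlation changes their joint law, and the score of that change is quadratic in the inputs. We therefore weight second moments of the inputs by the similarity of two outputs.

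The main difficulty is to show that these moments miss no relevant direction. The state process is usually not reversible, so contributions of different Hermite degrees have no common sign and can cancel at a given lag. We rule out cancellation at all lags by finding a pole of their generating function.

The lower bound meets a different obstacle. The data form one dependent trajectory, so the likelihood ratio does not factor over samples. We express its noise stability through a partition function, show that this function has no zeros in a complex neighborhood independent of $T$, and determine which Taylor coefficients of its logarithm vanish.

**Implications.** Dependence along a trajectory is often treated as a nuisance and removed by subsampling. Here that step discards the signal that makes efficient learning possible. The inputs remain independent throughout: the useful correlation is supplied by the unknown system.

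**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert space norms, including those of tensors, and for the operator norm of a matrix. The pseudoinverse of $P$ is $P^\dagger$, and $\Pi_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. A semicolon stacks vectors. The letter $c$ denotes positive absolute constants, and $c_k$ denotes positive constants depending only on $k$. Both may change between occurrences.

## 2 Problem setup

We observe $u_0,\dots,u_{T-1}$ and $y_1,\dots,y_T$ from the system

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t). \tag{2.1}
$$

The state $x_t\in\mathbb R^r$ is hidden. The inputs $u_t\sim\mathcal N(0,I_d)$ and noises $w_t\sim\mathcal N(0,W)$ are all independent, and $W=0$ is allowed. Each output $y_t\in\mathbb R^{d_y}$ is drawn from the Markov kernel $q$ using fresh randomness. None of $A,B,W,q$ is known.

**Assumption 1 (Stationarity).** The spectral radius of $A$ is below one, and the state process is stationary with nonsingular covariance.

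We choose coordinates in which this covariance is the identity, so that

$$
AA^\top+BB^\top+W=I,\qquad \mathbb E[x_tx_{t-\tau}^\top]=A^\tau .
$$

Then $\|A\|\le1$, and $\|A^\tau\|<1$ for all $\tau\ge r$. Indeed, $I-A^\tau(A^\tau)^\top=\sum_{j<\tau}A^j(BB^\top+W)(A^j)^\top$. By the Cayley–Hamilton theorem, this sum has the same kernel as the infinite sum, which equals $I$. We set $\kappa:=\sum_{j\ge0}\|A^j\|$.

We call $(A,BB^\top,W,q)$ the *latent model*. As in the multi-index literature, it is held fixed while $d$ grows. We can write $B=B_0V^\top$, where $B_0\in\mathbb R^{r\times r_0}$ is a fixed factor of $BB^\top$ with full column rank and $V\in\mathbb R^{d\times r_0}$ has orthonormal columns.

### 2.1 The identifiable impulse response

Fix a kernel $K(y,y')=\langle\Phi(y),\Phi(y')\rangle$, where $\Phi$ is a measurable map into a separable real Hilbert space and $\|\Phi\|\le1$. Define

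$$
g(x):=\int\Phi(y)\,q(dy\mid x),\qquad 
\mathcal I:=\{v\in\mathbb R^r:\ g(\cdot+\lambda v)=g\text{ a.e., for every }\lambda\in\mathbb R\}.
$$

Our default is the Gaussian kernel $K(y,y')=e^{-\|y-y'\|^2/2}$. For this kernel $g(x)$ determines $q(\cdot\mid x)$ (Sriperumbudur et al., 2010), so $\mathcal I$ is exactly the subspace of directions that the readout ignores. Let the rows of $C$ be an orthonormal basis of $\mathcal I^\perp$. The readout is *single-index* if $C$ has one row.

Given a window length $\ell\ge r$, put

$$
h_t:=[u_{t-1};\dots;u_{t-\ell}],\qquad P:=[B,AB,\dots,A^{\ell-1}B].
$$

Then $x_t-Ph_t$ is independent of $h_t$, we have $\|P\|\le1$, and the range of $P$ is invariant under $A$. Our target is

$$
\mathcal S:=\text{row space of }[CB,CAB,\dots,CA^{\ell-1}B]=\{e:Pe\in\mathcal I\}^\perp .
$$

If $(A,B)$ is controllable, a basis of $\mathcal S$ gives the first $\ell$ Markov parameters up to a common invertible left factor. That factor cannot be identified, since it can be absorbed into $q$. For $\ell\ge2r$, these parameters determine a minimal realization (Ho and Kalman, 1966). Our upper bounds do not assume controllability.

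Let $E_j$ be the set of products of $j$ eigenvalues of $A$, with repetition allowed and $E_0=\{1\}$. We call $A$ *nonresonant* if $E_0,E_1,E_2,\dots$ are pairwise disjoint.

**Assumption 2 (Memory).** The matrix $A$ is invertible, and at least one of the following holds:

- (a) $A$ is nonresonant.
- (b) $A$ is normal in the coordinates chosen above.
- (c) The readout is single-index.

Conditions (a) and (b) place no restriction on the readout. Condition (b) covers time-reversible state processes. Condition (a) is invariant under similarity, implies invertibility, and holds for Lebesgue-almost every matrix. To see the last point, note that $E_j$ is the spectrum of $A^{\otimes j}$. For $j\ne j'$, the resultant of the characteristic polynomials of $A^{\otimes j}$ and $A^{\otimes j'}$ is a polynomial in $A$ that is nonzero at $A=I/2$. The resonant matrices thus form a countable union of null sets.

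### 2.2 Hermite expansion of the readout

Let $G(a):=\mathbb E[g(x+a)]$ with $x\sim\mathcal N(0,I_r)$. The tensors $\nabla^jG(a)/\sqrt{j!}$ are the Hermite coefficients of $g(\cdot+a)$, so Parseval's identity gives

$$
\|\nabla^jG(a)\|^2\le j!\qquad\text{for all }a\text{ and }j. \tag{2.2}
$$

We use Mehler's formula (Janson, 1997, Chapter 4). If $x,x'$ are jointly Gaussian with standard marginals and $\mathbb E[xx'^\top]=R$, then

$$
\mathbb E\langle g(x+a),g(x'+b)\rangle=\sum_{j\ge0}\frac1{j!}\big\langle\nabla^jG(a),R^{\otimes j}\nabla^jG(b)\big\rangle. \tag{2.3}
$$

The same expansion holds for any two square-integrable functions of $x$ and $x'$, and it shows that their correlation is at most $\|R\|$ in absolute value.

For $v\in\mathbb R^r$ and $\tau\ge r$, define

$$
f_j(v):=\frac{\nabla^j\partial_vG(0)}{\sqrt{j!}},\qquad 
J_\tau(v):=\sum_{j\ge0}\big\langle f_j(v),(A^\tau)^{\otimes j}f_j(v)\big\rangle. \tag{2.4}
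$$

The series converges because $\|f_j(v)\|^2\le(j+1)\|v\|^2$ and $\|A^\tau\|<1$. By (2.2), $G$ equals its Taylor series everywhere. Since Gaussian convolution is injective on bounded functions,

$$
v\in\mathcal I\iff\partial_vG\equiv0\iff f_j(v)=0\text{ for all }j. \tag{2.5}
$$

## 3 Methodology: Second moments weighted by pairs of outputs

Methods for finding the inputs that matter can be grouped by the source of their signal.

- *Independent labeled samples.* Principal Hessian directions (Li, 1992) weight second moments by the label. Damian et al. (2025) use higher Hermite tensors, together with a positive definite kernel on the labels that removes the need to know the link. We use a kernel for the same purpose. Their pairs of labels are independent, whereas we exploit the dependence within a pair.
- *Favorable input distributions.* Hard functions can become easy under random walks (Bshouty et al., 2005), queries (Diakonikolas et al., 2024), or random shifts (Cornacchia et al., 2025). Our inputs are independent, centered and passively observed.
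- *Sequential structure.* Tian et al. (2022) learn states for linear quadratic control by fitting multi-step costs with a quadratic function of the history and then taking a truncated low-rank factorization. Our estimator has the same two stages, although our readout need not have any quadratic component. Arnaboldi et al. (2025) study how sequence structure affects the information exponent that governs gradient descent.

**Algorithm 1: Paired second moments**

1. **Input:** the trajectory, a window length $\ell\ge r$, a maximal lag $m\ge\ell$, and a threshold $\theta>0$. Set $n:=T-m-\ell+1$.
2. For $\tau=\ell,\dots,m$, compute the $\ell d\times2\ell d$ matrix
$$
\hat N_\tau:=\frac1n\sum_{t=m+\ell}^{T}K(y_t,y_{t-\tau})\,\big[h_th_t^\top-I,\ \ h_th_{t-\tau}^\top\big].
$$
3. Form $\hat N:=[\hat N_\ell,\dots,\hat N_m]$.
4. **Return:** the span $\hat{\mathcal S}$ of the left singular vectors of $\hat N$ whose singular values exceed $\theta$.

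The running time is polynomial in $T,d,d_y$ and $m$. We write $N_\tau:=\mathbb E\hat N_\tau$ and $N:=\mathbb E\hat N$.

**Why pairs of outputs?** Take $r=1$ and $A=\rho\in(0,1)$. By (2.3),

$$
\mathbb EK(y_t,y_{t-1})=\sum_{j\ge0}\frac{\|G^{(j)}(0)\|^2}{j!}\,\rho^j .
$$

The derivative in $\rho$ is positive for every nonconstant $g$, however many of its Hermite coefficients vanish. Differentiating a Gaussian density in its covariance multiplies it by a quadratic polynomial. The pair of outputs is therefore correlated with a quadratic function of the pair of states.

**Why several lags?** Proposition 1 below shows that the signal in direction $v$ at lag $\tau$ is $J_\tau(v)$. If $A^\tau$ is not positive semidefinite, the terms in (2.4) can cancel. Assumption 2 prevents this from happening at every lag.

## 4 Theoretical guarantees and proofs

For $p\in(0,1)$ and a sufficiently large absolute constant $c$, set

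$$
\varepsilon_n:=c\,m^3\sqrt{\frac{\kappa\,(d+1/p)}{n}} .
$$

**Theorem 1 (Identification).** *Under Assumptions 1 and 2, there exist $m_0\ge\ell$ and $\gamma>0$, depending only on the latent model, the kernel and $\ell$, with the following property. If $m\ge m_0$, $n\ge d+1/p$ and $\varepsilon_n\le\theta<\gamma-\varepsilon_n$, then with probability at least $1-p$, Algorithm 1 returns a subspace satisfying*

$$
\dim\hat{\mathcal S}=\dim\mathcal S,\qquad \|\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S}\|\le2\varepsilon_n/\gamma .
$$

Thus $T=O(d/\varepsilon^2)$ steps give error $\varepsilon$ with probability $1-1/d$, whatever the generative exponent of the readout. This rate cannot be improved in general: with $r=1$, $W>0$ and $y_t=x_t$, the problem is noisy linear regression in dimension $d$. Knowledge of $m_0$ and $\gamma$ is not needed. The choices $m=\max\{\ell,\lceil\log(T/d)\rceil\}$ and $\theta=(d/T)^{1/4}$ satisfy the conditions with $p=1/d$ once $T/d$ is large enough, at the price of a factor $\log^3(T/d)$ in the error.

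Exact recovery necessarily involves a constant that depends on $q$, since a direction can have arbitrarily little influence on the output. For prediction, a single constant serves a whole class of readouts.

**Theorem 2 (Uniform representation learning).** *Suppose Assumption 1 holds, and Assumption 2 holds with (a) or (b). For all $L,\varepsilon>0$ there exist $\ell,m,n_0$, depending only on $(A,BB^\top,W,L,\varepsilon)$, with the following property. Let $q$ be any readout with values in $[-1,1]$ whose conditional mean is $L$-Lipschitz. Take $K(y,y')=yy'$, and let $\hat\Pi$ project onto the top $r$ left singular vectors of $\hat N$. If $n\ge n_0(d+1/p)$, then with probability at least $1-p$,*

$$
\mathbb E\Big(\mathbb E[y_t\mid u_{t-1},u_{t-2},\dots]-\mathbb E[y_t\mid\hat\Pi h_t]\Big)^2\le\varepsilon,
$$

*where the expectations are over an independent trajectory.*

What remains after this step is a Lipschitz regression in $r$ variables, whose sample complexity does not involve $d$.

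Our lower bounds use the low-degree framework (Kunisky et al., 2019). Under $\mathbb P$, the data follow (2.1) with $V$ uniformly random. Under $\mathbb Q$, the input and output sequences have the same marginal laws as under $\mathbb P$ but are independent. Define

$$
\mathrm{Adv}_D:=\sup_F\frac{\mathbb E_{\mathbb P}F}{\sqrt{\mathbb E_{\mathbb Q}F^2}},
$$

where $F$ ranges over polynomials of degree at most $D$ in the inputs, with coefficients that are arbitrary functions of all the outputs. If $\mathrm{Adv}_D\to1$, no such polynomial weakly separates the two laws (Bandeira et al., 2022). This is the usual evidence of hardness in multi-index models. It is not a lower bound against all polynomial-time algorithms.

**Theorem 3 (Necessity of memory).** *For every even $k\ge4$ there is a channel $q_k$ from $\mathbb R$ to $\{\pm1\}$ of generative exponent $k$ such that the following hold for all $T$ and all $1\le D\le d/16$.*

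*(i) Suppose Assumption 1 holds, $(A,B)$ is controllable, and $A$ is singular. There is a unit row vector $C$ such that the readout $q_k(\cdot\mid Cx)$ has $\dim\mathcal S=1$ and*

$$
\mathrm{Adv}_D^2\le\exp\big(c_kT(D/d)^{k/2}\big).
$$

*(ii) For $r=1$, $A=\rho\in[0,1/4]$, $W=0$ and readout $q_k$,*

$$
\mathrm{Adv}_D^2\le\exp\Big(c_kT\big[(D/d)^{k/2}+\rho^{2k-2}D/d\big]\Big).
$$

*(iii) In the setting of (ii), let $\rho>0$ and $\varepsilon\in(0,1/2]$. If $T\ge c_k(d+1/p)/(\varepsilon^2\rho^{2k-2})$, then Algorithm 1, with $\ell=m=1$, $K(y,y')=yy'$ and a suitable threshold, has error at most $\varepsilon$ under $\mathbb P$ and returns $\{0\}$ under $\mathbb Q$, each with probability at least $1-p$.*

For controllable systems, Theorems 1 and 3(i) give a dichotomy. If $A$ is invertible, every single-index readout is learnable from $O(d)$ steps. If $A$ is singular, no fixed power of $d$ suffices for low-degree tests across all such readouts. Parts (ii) and (iii) locate the transition in the scalar family. Up to factors polynomial in $D$, memory begins to help at $\rho=d^{-(k-2)/(4k-4)}$, and above this value the required length is $d/\rho^{2k-2}$.

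We first compute $N$, show that it has the right range, and bound $\hat N-N$. We then prove the three theorems.

### 4.1 Proposition on paired second moments

**Proposition 1.** *Suppose Assumption 1 holds. Let $\tau\ge\ell$, $e\in\mathbb R^{\ell d}$ and $v:=Pe$. If $v\in\mathcal I$, then $N_\tau^\top e=0$. In all cases,*

$$
e^\top N_\tau\,[-P^\dagger A^\tau v;\ e]=J_\tau(v). \tag{4.1}
$$

*Proof.* Define $\Psi(a,b):=\mathbb E\langle g(x_t+a),g(x_{t-\tau}+b)\rangle$. It is given by (2.3) with $R=A^\tau$. By (2.2) and $\|A^\tau\|<1$, that series and its termwise derivatives converge uniformly. Hence $\Psi$ is smooth, and

$$
\nabla^2\Psi(0,0)\big[(v,0),(0,v)\big]=J_\tau(v). \tag{4.2}
$$

Since $\tau\ge\ell$, the windows $h_t$ and $h_{t-\tau}$ are disjoint, and $h_t$ does not affect $x_{t-\tau}$. Shifting the two windows by $\delta$ and $\delta'$ therefore moves $x_{t-\tau}$ by $P\delta'$ and moves $x_t$ by $P\delta+A^\tau P\delta'$. The two outputs are conditionally independent given the states and inputs, so a Gaussian change of measure gives

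$$
\Psi(P\delta+A^\tau P\delta',P\delta')
=\mathbb E\Big[K(y_t,y_{t-\tau})\,e^{\delta^\top h_t+\delta'^\top h_{t-\tau}-(\|\delta\|^2+\|\delta'\|^2)/2}\Big].
$$

Because $K$ is bounded, we may differentiate under the expectation. Differentiating at zero in the directions $(e,0)$ and $(\delta,\delta')$ yields

$$
e^\top N_\tau[\delta;\delta']=\nabla^2\Psi(0,0)\big[(v,0),(P\delta+A^\tau P\delta',P\delta')\big].
$$

If $v\in\mathcal I$, then $\Psi$ is constant along $(v,0)$, and the right side vanishes for all $\delta,\delta'$. For (4.1), take $\delta'=e$ and $\delta=-P^\dagger A^\tau v$. The vector $A^\tau v$ lies in the range of $P$, so $P\delta+A^\tau P\delta'=0$. Now apply (4.2). ∎

The test vector in (4.1) displaces the earlier state by $v$ and then uses the later inputs to cancel the effect on the later state. It appears only in the analysis.

### 4.2 Absence of cancellation

**Proposition 2.** *Under Assumptions 1 and 2, if $v\notin\mathcal I$, then $J_\tau(v)\ne0$ for infinitely many $\tau$.*

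*Proof.* Write $f_j=f_j(v)$. By (2.5), some $f_j$ is nonzero.

*Cases (a) and (b).* The matrix $A^{\otimes j}$ is invertible with spectrum $E_j$. Its Jordan form gives polynomials $\pi_{j,\mu}$ such that

$$
\big\langle f_j,(A^{\otimes j})^\tau f_j\big\rangle=\sum_{\mu\in E_j}\pi_{j,\mu}(\tau)\,\mu^\tau\qquad\text{for all }\tau\ge0. \tag{4.3}
$$

Invertibility ensures that (4.3) holds at $\tau=0$, where the left side is $\|f_j\|^2$. So some $\pi_{j,\mu}$ is nonzero.

Since $A$ is stable, each $\mu\ne0$ belongs to only finitely many $E_j$. Put $\pi_\mu:=\sum_{j:\,\mu\in E_j}\pi_{j,\mu}$. In case (a), this sum has at most one term. In case (b), $A^{\otimes j}$ is normal, so $\pi_{j,\mu}$ is the squared norm of an orthogonal projection of $f_j$, a nonnegative constant. In both cases there is a $\mu\ne0$ with $\pi_\mu\ne0$. Fix this $\mu$.

Choose $\alpha<1$ larger than the spectral radius of $A$, and choose $j_1$ with $\alpha^{j_1}<|\mu|$. Then $\mu\notin E_j$ for $j\ge j_1$. The terms of $J_\tau(v)$ with $j\ge j_1$ have total absolute value at most

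$$
\|v\|^2\sum_{j\ge j_1}(j+1)\|A^\tau\|^j=O(\alpha^{j_1\tau})\qquad\text{as }\tau\to\infty.
$$

Consider the generating function $\sum_{\tau\ge r}J_\tau(v)z^\tau$. The terms with $j\ge j_1$ contribute a function that is holomorphic on $|z|<\alpha^{-j_1}$, a disk containing $1/\mu$. By (4.3), the terms with $j<j_1$ contribute a rational function, and it has a pole at $1/\mu$ because $\pi_\mu\ne0$. The generating function is therefore not a polynomial, which proves the claim.

*Case (c).* Here $G(a)$ depends only on the scalar $Ca$, so

$$
J_\tau(v)=\sum_{j\ge0}\|f_j\|^2\beta_\tau^j,\qquad\text{where }\beta_\tau:=CA^\tau C^\top .
$$

The power series $\sum_j\|f_j\|^2\beta^j$ converges for $|\beta|<1$ and is not identically zero. It thus has no zeros in some punctured neighborhood of $0$. Since $\beta_\tau\to0$, it remains to show that $\beta_\tau\ne0$ infinitely often.

By the Cayley–Hamilton theorem and $\det A\ne0$, each $\beta_\tau$ is a linear combination of $\beta_{\tau+1},\dots,\beta_{\tau+r}$. If the sequence were eventually zero, backward induction would give $\beta_0=0$. But $\beta_0=1$. ∎

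### 4.3 Concentration bound

**Lemma 1.** *Under Assumption 1, if $n\ge d+1/p$, then $\|\hat N-N\|\le\varepsilon_n$ with probability at least $1-p$.*

*Proof.* The matrix $\hat N$ consists of at most $2m^3$ blocks of the form

$$
\frac1n\sum_tK_t\big(u_{t-i}u_{t-j}^\top-\mathbb 1_{\{i=j\}}I\big),\qquad 1\le i,j\le2m,
$$

where $K_t=K(y_t,y_{t-\tau})\in[-1,1]$. Rotate the input coordinates so that $u_t=[\xi_t;\zeta_t]$ with $\xi_t=V^\top u_t$. The sequence $\zeta$ is independent of the pair of sequences $(\xi,y)$. Each block splits into four sub-blocks, and the three that involve $\zeta$ have mean zero given $(\xi,y)$.

*Sub-blocks involving $\zeta$.* Fix unit vectors $a,b$ and $\lambda\ge1$. Given $(\xi,y)$, the sum $\sum_tK_t(a^\top\zeta_{t-i})(b^\top\zeta_{t-j})$ is a quadratic form in a standard Gaussian vector. Its matrix is $H\otimes ab^\top$, where $H$ has the entries $K_t$ in distinct rows and columns and is otherwise zero. This matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the form is within $c(\sqrt{n\lambda}+\lambda)$ of its conditional mean, except with probability $2e^{-\lambda}$.

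The mixed sum $\sum_tK_t(a^\top\xi_{t-i})(b^\top\zeta_{t-j})$ is conditionally a centered Gaussian with variance at most $\sum_t(a^\top\xi_{t-i})^2$. This $\chi^2_n$ variable is at most $2n+3\lambda$ except with probability $e^{-\lambda}$. So the same deviation bound holds except with probability $3e^{-\lambda}$. The other mixed sum is treated identically.

Take a union bound over all sub-blocks and over $a,b$ in $1/4$-nets of size at most $9^d$, with $\lambda=c(d+\log(m/p))$. Since $n\ge d+1/p$, with probability at least $1-p/2$ all these sub-blocks have norm at most $cm\sqrt{(d+1/p)/n}$.

*Sub-blocks involving only $\xi$.* Each entry is the average of a stationary sequence $X_t$ with $\mathbb EX_t^2\le2$. For $s\ge2m$, the Markov property gives

$$
\mathrm{Cov}(X_t,X_{t+s})=\mathrm{Cov}\big(\mathbb E[X_t\mid x_t],\ \mathbb E[X_{t+s}\mid x_{t+s-2m}]\big).
$$

By the correlation bound following (2.3), this is at most $2\|A^{s-2m}\|$ in absolute value. The variance of the average is therefore at most $4(2m+\kappa)/n$. There are at most $2m^3r^2\le2m^5$ such entries. By Markov's inequality, with probability at least $1-p/2$ their squared deviations sum to at most $48m^6\kappa/(np)$.

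The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Combining the two bounds proves the lemma. ∎

### 4.4 Proof of Theorem 1

**Range of the population matrix.** Propositions 1 and 2 show that $N_\tau^\top e=0$ for all $\tau\ge\ell$ if and only if $Pe\in\mathcal I$. Hence the ranges of the $N_\tau$ together span $\mathcal S$.

Let $N_\tau^\circ$ and $\mathcal S^\circ$ be the corresponding objects for the system with input matrix $B_0$, which does not involve $d$. By finite dimensionality, there is an $m_0$ such that $[N^\circ_\ell,\dots,N^\circ_{m_0}]$ has range $\mathcal S^\circ$. Let $\gamma$ be its smallest positive singular value, with $\gamma=1$ if $\mathcal S^\circ=\{0\}$. The decomposition $u_t=[\xi_t;\zeta_t]$ gives

$$
N_\tau=(I_\ell\otimes V)N_\tau^\circ(I_{2\ell}\otimes V)^\top,\qquad \mathcal S=(I_\ell\otimes V)\mathcal S^\circ .
$$

Adding lags only increases $NN^\top$ in the positive semidefinite order. So for every $d$ and every $m\ge m_0$, the matrix $N$ has range $\mathcal S$ and its positive singular values are at least $\gamma$.

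**Perturbation.** On the event of Lemma 1, Weyl's inequality shows that $\hat N$ has exactly $\dim\mathcal S$ singular values above $\theta$, each at least $\gamma-\varepsilon_n>\gamma/2$. Let $\hat U,\hat\Sigma,\hat V$ be the corresponding part of its singular value decomposition. Since $\hat U=\hat N\hat V\hat\Sigma^{-1}$ and $(I-\Pi_{\mathcal S})N=0$,

$$
\|(I-\Pi_{\mathcal S})\hat U\|=\|(I-\Pi_{\mathcal S})(\hat N-N)\hat V\hat\Sigma^{-1}\|\le2\varepsilon_n/\gamma .
$$

The two subspaces have equal dimension, so the left side equals $\|\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S}\|$. ∎

### 4.5 Proof of Theorem 2

Here $g(x)=\mathbb E[y_t\mid x_t=x]$ takes values in $[-1,1]$. Choose $k\ge1$ with $L^2/(k+1)\le\varepsilon/4$, and choose $\ell\ge r$ with $L^2\|A^\ell\|^2\le\varepsilon/8$.

**Claim 1.** *There exist $m\ge\ell$ and $\beta>0$ such that, for every measurable $g:\mathbb R^r\to[-1,1]$ and every $\|v\|\le1$,*

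$$
\max_{\ell\le\tau\le m}|J_\tau(v)|\le\beta\quad\Longrightarrow\quad\sum_{j<k}\|f_j(v)\|^2\le\frac{\varepsilon}{8r}.
$$

*Proof.* Otherwise there are counterexamples $(g_i,v_i)$ for $m=\ell+i$ and $\beta=1/i$. Along a subsequence, $v_i\to v$, and $g_i$ converges weakly in Gaussian $L^2$ to a function $g$ with $|g|\le1$. Each Hermite coefficient converges, so each $f_j$ converges. Each $J_\tau$ converges too, since its $j$th term is dominated by $(j+1)\|A^\tau\|^j$. In the limit, $J_\tau(v)=0$ for all $\tau\ge\ell$, while some $f_j(v)\ne0$. This contradicts (2.5) and Proposition 2, whose cases (a) and (b) apply to every bounded $g$. ∎

**Discarded directions have little influence.** Use the $m$ from Claim 1. Choose $n_0\ge1$ so that $n\ge n_0(d+1/p)$ implies $2\varepsilon_n(1+\|P^\dagger\|)\le\beta$. The norm $\|P^\dagger\|$ is determined by $PP^\top$, so $n_0$ does not depend on $d$ or $q$.

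By Proposition 1, $\operatorname{rank}N\le r$. On the event of Lemma 1, every unit vector $e$ with $\hat\Pi e=0$ therefore satisfies $\|\hat N^\top e\|\le\varepsilon_n$, and hence $\|N^\top e\|\le2\varepsilon_n$. By (4.1), $|J_\tau(Pe)|\le\beta$ for all $\ell\le\tau\le m$.

Let $\bar g$ be the Hermite truncation of $g$ at degree $k$, and put $M:=\mathbb E[\nabla\bar g\nabla\bar g^\top]$. Since $\mathbb E\|\nabla g\|^2\le L^2$,

$$
\mathbb E(g-\bar g)^2\le\frac{L^2}{k+1},\qquad \operatorname{tr}M\le L^2,\qquad v^\top Mv=\sum_{j<k}\|f_j(v)\|^2 .
$$

By Claim 1, the matrix $(I-\hat\Pi)P^\top MP(I-\hat\Pi)$ has norm at most $\varepsilon/(8r)$. Its rank is at most $r$, so its trace is at most $\varepsilon/8$.

**Prediction error.** On the independent trajectory, $x_t$ is a sum of three independent Gaussian vectors: $P\hat\Pi h_t$, the remaining contribution of the inputs, and the contribution of the process noise. The second has covariance

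$$
\Sigma=P(I-\hat\Pi)P^\top+\sum_{j\ge\ell}A^jBB^\top(A^j)^\top\preceq P(I-\hat\Pi)P^\top+A^\ell(A^\ell)^\top .
$$

Apply the Gaussian Poincaré inequality in the second vector and Jensen's inequality in the third. This gives

$$
\mathbb E\Big(\mathbb E[\bar g(x_t)\mid u_{t-1},u_{t-2},\dots]-\mathbb E[\bar g(x_t)\mid\hat\Pi h_t]\Big)^2\le\operatorname{tr}(M\Sigma)\le\frac\varepsilon4 .
$$

The difference of two nested conditional expectations is an orthogonal projection. Replacing $\bar g$ by $g$ therefore increases the root mean square by at most $\sqrt{\varepsilon/4}$, which proves the theorem. ∎

### 4.6 Proof of Theorem 3

**The channel.** Set $\eta:=e^{-4k^2-4k}/(2k)$, and write

$$
G(a):=\eta\sin^ka=\sum_{\omega\in\Omega}\alpha_\omega e^{\mathrm i\omega a},\qquad \Omega=\{-k,-k+2,\dots,k\},\qquad\sum_\omega|\alpha_\omega|=\eta .
$$

This is the Gaussian smoothing of the real function $g(z):=\sum_\omega\alpha_\omega e^{\omega^2/2}e^{\mathrm i\omega z}$, which satisfies $|g|\le\eta e^{k^2/2}<1$. Define $q_k(y\mid z):=(1+yg(z))/2$. The derivative $G^{(j)}(0)$ vanishes unless $j$ is even and at least $k$, and $G^{(k)}(0)=\eta k!$. For a binary channel, the generative exponent is the first positive degree at which $g$ has a nonzero Hermite coefficient, so here it is $k$.

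For signs $\sigma_i$ and a symmetric complex array $R=(R_{ij})_{i\ne j}$ on a finite set of sites, define

$$
Z(R):=\sum_{S}\ \sum_{\omega\in\Omega^S}\ \prod_{i\in S}\sigma_i\alpha_{\omega_i}\ \exp\Big(-\sum_{\{i,j\}\subseteq S}R_{ij}\omega_i\omega_j\Big), \tag{4.4}
$$

where $S$ ranges over all subsets of sites. If $X$ is a centered Gaussian vector with unit variances and correlations $R$, its characteristic function gives $Z(R)=\mathbb E\prod_i(1+\sigma_ig(X_i))$.

**Reduction to a partition function.** We start with (ii), where $x_{t+1}=\rho x_t+\sqrt{1-\rho^2}\,\xi_t$, with $\xi_t=V^\top u_t$ and $V$ a uniform unit vector. Represent $x_0$ as $\xi_{-1}=V^\top u_{-1}$ for an auxiliary standard Gaussian vector $u_{-1}$. Reveal this vector too, making it independent of everything else under $\mathbb Q$. This can only increase $\mathrm{Adv}_D$.

Given $V$, the likelihood ratio against $\mathbb Q$ is $\Pr(y\mid\xi)/\Pr(y)$. Let $\Lambda_j\ge0$ be the squared norm of its degree-$j$ Hermite component in $\xi$, averaged over $y$. For two directions $V,V'$, these components have inner product $\langle V,V'\rangle^j\Lambda_j$ by Mehler's formula. The quantity $\mathrm{Adv}_D$ is the norm of the projection of the averaged likelihood ratio onto degrees at most $D$. Therefore, for independent $V,V'$ and $s:=\sqrt{D/d}\le1/4$,

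$$
\mathrm{Adv}_D^2\le\sum_{j\le D}\mathbb E\langle V,V'\rangle^j\,\Lambda_j\le\sum_{j\ge0}s^j\Lambda_j .
$$

Here we used that $\mathbb E\langle V,V'\rangle^j$ is zero for odd $j$ and at most $(j/d)^{j/2}$ for even $j\ge2$.

By Mehler's formula again, the last sum is the expected product of the likelihood ratios at two $s$-correlated copies of $\xi$. Take two layers of sites, $(t,1)$ and $(t,2)$ for $1\le t\le T$, both with sign $y_t$. The corresponding states have correlations $\rho^{|t-t'|}$ within a layer and $s\rho^{|t-t'|}$ across layers. Let $Z_y(s,\rho)$ denote (4.4) for this array. It is an entire function of $(s,\rho)$, and $Z_y(0,\rho)=(2^T\Pr(y))^2$ at the true value of $\rho$. Hence

$$
\mathrm{Adv}_D^2\le\mathbb E_y\,\frac{Z_y(s,\rho)}{Z_y(0,\rho)}. \tag{4.5}
$$

**Vanishing coefficients.** Expand the exponential in (4.4). A monomial $\prod R_{ij}^{n_{ij}}$ corresponds to a loopless multigraph on the sites, and its coefficient is

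$$
\prod_{\{i,j\}}\frac1{n_{ij}!}\ \prod_i\Big(\mathbb 1_{\{\deg i=0\}}+\sigma_iG^{(\deg i)}(0)\Big).
$$

This vanishes unless every positive degree is even and at least $k$.

Consider a contributing graph with $a\ge1$ edges between the layers. The degree sum of each layer is even, so $a$ is even. Suppose $a<k$. Each layer has degree sum at least $k$, so it contains an internal edge. It then has two vertices of positive degree, and its degree sum is at least $2k$. Thus each layer has at least $k-a/2$ internal edges, and each of these carries at least one factor of $\rho$.

It follows that every monomial $s^a\rho^b$ of $Z_y(s,\rho)-Z_y(0,\rho)$ has its exponents in

$$
\mathcal E:=\{(a,b):a\ge k\}\ \cup\ \{(a,b):a\ge2,\ a+b\ge2k\}.
$$

Power series supported on $\mathcal E$ form an ideal, and $Z_y(0,0)=1$. So the Taylor series of $F_y:=\log\big(Z_y(s,\rho)/Z_y(0,\rho)\big)$ is also supported on $\mathcal E$.

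**Bounding the remaining coefficients.** For complex $|s|,|\rho|\le1/2$, every row of the array satisfies $\sum_{j\ne i}|R_{ij}|\le2+3/2<4$. By Lemma 2 in the appendix, $F_y$ is holomorphic on this polydisk and $|F_y|\le4T$. Cauchy's estimate bounds its coefficient of $s^a\rho^b$ by $4T\,2^{a+b}$.

Every point of $\mathcal E$ dominates either $(k,0)$ or some $(a,2k-a)$ with $2\le a<k$. Summing geometric series, for real $0\le s,\rho\le1/4$ we obtain

$$
|F_y(s,\rho)|\le c_kT\Big(s^k+\sum_{a=2}^{k-1}s^a\rho^{2k-a}\Big)\le c_kT\big(s^k+s^2\rho^{2k-2}\big).
$$

For the last step, $s^a\rho^{2k-a}$ is at most $s^2\rho^{2k-2}$ if $s\le\rho$, and at most $s^k$ otherwise. The bound holds for every $y$, so (4.5) proves (ii).

**Singular systems.** For (i), choose a unit row vector $C$ with $CA=0$. By controllability, $b:=\|CB\|\in(0,1]$, so $CB=b\nu^\top$ for a uniform unit vector $\nu$. The target $\mathcal S$ is the line through $[\nu;0;\dots;0]$. Since $Cx_t=b\nu^\top u_{t-1}+Cw_{t-1}$, the pairs $(u_{t-1},y_t)$ are independent given $\nu$.

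These data can be generated from model (ii) with $\rho=0$ by replacing each input $u$ with $bu+\sqrt{1-b^2}\,u'$, where $u'$ is an independent standard Gaussian vector. The same map takes the null law to the null law. Averaging a test polynomial over the $u'$ preserves its mean and increases neither its degree nor its second moment. So the bound of (ii) at $\rho=0$ applies.

**Matching upper bound.** For (iii), apply (4.1) with $e=V$ and $v=\sqrt{1-\rho^2}$. All terms of $J_1(v)$ are nonnegative, and the test vector $[-\rho V;V]$ has norm at most $\sqrt2$. Keeping only the term $j=k-1$ gives

$$
\|N\|\ge\frac{J_1(v)}{\sqrt2}\ge\frac{(1-\rho^2)\,\eta^2k\,k!}{\sqrt2}\,\rho^{k-1}=:\gamma .
$$

By Proposition 1, $N$ has rank one and range $\mathcal S$. Since $\kappa\le4/3$, the stated sample size ensures $\varepsilon_n\le\varepsilon\gamma/2\le\gamma/4$. With $\theta=\gamma/2$, the perturbation argument of §4.4 gives error at most $\varepsilon$.

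The null law is system (2.1) with $B=0$ and $W=1-\rho^2$. There $N=0$, so on the event of Lemma 1 the algorithm returns $\{0\}$. ∎

## 5 Concluding remarks

For almost every stable linear recurrence, the generative exponent of the readout has no effect on the power of $d$ in the sample complexity. Second moments weighted by pairs of outputs identify the impulse response from $O(d)$ steps. For single-index readouts of controllable systems, invertibility of $A$ is exactly what separates this regime from low-degree hardness.

Two questions remain. Our results do not cover multi-index readouts when $A$ is invertible but both resonant and non-normal, and statistics of more than two outputs may be needed there. In addition, the constants in Theorems 1 and 2 are independent of $d$ but are not explicit in general, and we do not claim that they are polynomial in $r$. Bounding them under a quantitative nonresonance condition would extend the results to growing state dimension.

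## Appendix

The following lemma is a version of the classical absence of zeros for a gas at low activity (Ruelle, 1969). We give a direct proof that allows complex interactions.

**Lemma 2.** *Consider (4.4) on $n_*$ sites. On the set of arrays with $\max_i\sum_{j\ne i}|R_{ij}|<4$, the function $Z$ has a holomorphic logarithm satisfying $|\log Z|\le n_*$.*

*Proof.* For a set $U$ of sites and $\phi\in\mathbb C^U$, define $Z_U(\phi)$ by restricting (4.4) to $S\subseteq U$ and replacing $\alpha_{\omega_i}$ with $\alpha_{\omega_i}e^{-\omega_i\phi_i}$. Let

$$
\mathcal D_U:=\Big\{\phi\in\mathbb C^U:\ |\phi_i|\le k\sum_{j\notin U}|R_{ij}|\ \text{ for all }i\in U\Big\}.
$$

We prove by induction on $|U|$ that $Z_U\ne0$ on $\mathcal D_U$, and that on this set, for each $i\in U$,

$$
\Big|\frac{Z_U}{Z_{U\setminus\{i\}}}-1\Big|\le\frac1{2k},\qquad|\partial_{\phi_i}Z_U|\le|Z_U|. \tag{A.1}
$$

The base case is $Z_\emptyset=1$. For the inductive step, put $U'=U\setminus\{i\}$ and let $\phi'$ be the restriction of $\phi$ to $U'$. Separating the subsets that contain $i$ gives

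$$
Z_U(\phi)=Z_{U'}(\phi')+\sigma_i\sum_{\omega\in\Omega}\alpha_\omega e^{-\omega\phi_i}\,Z_{U'}(\phi'+\omega R_{\cdot i}). \tag{A.2}
$$

The segment from $\phi'$ to $\phi'+\omega R_{\cdot i}$ lies in $\mathcal D_{U'}$ and has $\ell_1$ length at most $4k$. Integrating the derivative bound for $U'$ along it gives

$$
|Z_{U'}(\phi'+\omega R_{\cdot i})|\le e^{4k}|Z_{U'}(\phi')| .
$$

Also $|e^{-\omega\phi_i}|\le e^{4k^2}$. The sum in (A.2) therefore has absolute value at most

$$
\eta e^{4k^2+4k}|Z_{U'}(\phi')|=\frac{|Z_{U'}(\phi')|}{2k}.
$$

This proves the first bound in (A.1) and shows that $Z_U\ne0$. Differentiating (A.2) in $\phi_i$ multiplies each summand by $-\omega$. Hence $|\partial_{\phi_i}Z_U|\le|Z_{U'}(\phi')|/2\le|Z_U|$, which completes the induction.

Finally, set $\phi=0$ and add the sites one at a time. This writes $Z$ as a product of $n_*$ ratios, each holomorphic in $R$ and within $1/2$ of $1$. The sum of their principal logarithms is the required logarithm. ∎
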